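# On the Interference Effect in Multivariate Cardinal Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract**—A bounded analytic function on the product of $d$ strips $|\operatorname{Im}z_i|<\beta$ is observed on $\mathbb Z^d$ in white noise of variance $\sigma^2$. For $d=1$, Levit showed that above a certain noise level the optimal interpolant has maximal mean squared error exactly $\sigma^2$. We ask how this effect depends on the dimension.

For all $d$ and $\beta$, an explicit rescaling of the tensor product interpolant has the least possible noiseless error at every real point. Neither its maximal error $r_0$ nor its maximal mean squared error depends on $d$. Let $\sigma_*$ be the infimum of the noise levels at which some linear interpolant has maximal mean squared error $\sigma^2$. For $d\ge2$ and $\beta\ge1$, the quantity $\sigma_*^2/r_0^2-1$ lies between $(c/N)^d$ and $(C/N)^d$, where $N=\beta\log(1+d/\beta)$ and $c,C$ are absolute constants. For fixed $d\ge2$ and $\beta\to\infty$, the ratio $\sigma_*^2/r_0^2$ tends to $d!/(d!-1)$.

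**Keywords:** cardinal interpolation, Optimal Recovery, Hardy classes, polystrip, interference effect, Jacobi elliptic functions.

**Mathematics Subject Classification:** primary 62G08; secondary 41A05, 41A63, 32A35.

## 1. INTRODUCTION

The best method of recovering a bounded analytic function of one variable from its values was found by Osipenko [10], [11]. For a strip and the integer nodes, it is expressed through the elliptic sine. Levit [7], [8] applied such methods to noisy data and observed *interference*: between the nodes the variance drops where the bias grows, and the bias may leave no trace in the maximal risk.

Interference needs enough noise. It is impossible if $\sigma$ is below the optimal noiseless error $r_0$, and by [8] it occurs for $\sigma\ge\sigma_0$, with an explicit $\sigma_0$. The ratio $\sigma_0/r_0$ is unbounded as the strip widens.

In several variables one might expect the biases of the coordinates to accumulate and destroy the effect. For the tensor product interpolant they do accumulate: as $d\to\infty$, it does no better than the zero estimate. We show that one scalar factor repairs this, giving a closed-form optimal interpolant with exactly the univariate risk (Theorem 3.1).

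For $d\ge2$ the optimal interpolant is not unique, and this freedom strengthens the interference. We find the limit of the threshold $\sigma_*$ for wide strips in each fixed dimension $d\ge2$ (Theorem 4.1). For all $d\ge2$ and $\beta\ge1$, we determine its excess over $r_0$ up to a factor $e^{O(d)}$ (Theorem 4.2). Thus, in high dimension, the obvious necessary condition $\sigma\ge r_0$ is sufficient up to a superexponentially small correction. The results on noisy data concern linear interpolants. These are defined at real points and need not be analytic there.

Several ingredients have a history. The *value* of the noiseless error can also be deduced from Edigarian's product property of the pluricomplex Green function [3], [6]; that argument gives neither the interpolant nor its variance. Our operators are modifications of the Aleksandrov operator of an inner function [2], and formula (3.5) has the shape of Smolyak's construction [12]. Becker, Klein, Slote, Volberg and Zhang [1] obtained dimension-free interpolation formulas on product sets by correlating the coordinates. They treat polynomials of bounded degree, with constants exponential in the degree. Finally, the factor $1/d!$ is familiar from the asymptotic theory of analytic regression; see [5], Section 6.4, and, for one variable, [4]. Here the mesh is fixed, and the maximal bias is held at exactly its least possible value.

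## 2. INTERPOLATION ON THE LATTICE

### 2.1. The Model

Let $S=\{z\in\mathbb C:|\operatorname{Im}z|<\beta\}$, and let $\mathbb D$ be the unit disk. Denote by $F_\beta^d(Q)$ the class of functions analytic in $S^d$, real on $\mathbb R^d$, and bounded in modulus by $Q$. The data are
$$y_j=f(j)+e_j,\qquad j\in\mathbb Z^d,$$
where the $e_j$ are centered and uncorrelated, with variance $\sigma^2$.

For a summable sequence $l$, write $\langle l,f\rangle=\sum_jl_jf(j)$, and let $\|l\|$ be its $\ell_2$ norm. A linear *interpolant* assigns to each $x\in\mathbb R^d$ real weights $l(x)\in\ell_1(\mathbb Z^d)$, with $l(j)=\delta_j$ at the nodes, and estimates $f(x)$ by $\sum_jl_j(x)y_j$. Put
$$b(l,x)=\sup_{f\in F^d_\beta(Q)}|\langle l,f\rangle-f(x)|.$$
The maximal mean squared error, or *risk*, of the interpolant is
$$\sup_{x\in\mathbb R^d}\big[b(l(x),x)^2+\sigma^2\|l(x)\|^2\big].$$
It is at least $\sigma^2$. Its infimum over all interpolants is denoted $\mathcal R(\sigma)$.

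**Definition 2.1** (cf. [8]). An interpolant is *A-optimal* if it minimizes $\sup_xb(l(x),x)$; *D-optimal* if $\|l(x)\|\le1$ for all $x$; and *R-optimal* at the level $\sigma$ if its risk equals $\sigma^2$. The *threshold* $\sigma_*$ is the infimum of those $\sigma>0$ at which an R-optimal interpolant exists.

**Problem.** Find an A-optimal interpolant, and determine how $\sigma_*$ depends on $d$ and $\beta$.

### 2.2. The Univariate Interpolant

Choose the elliptic modulus $k$ so that $\mathbf K'/\mathbf K=4\beta$, and put
$$a=\frac{\pi}{2\beta},\qquad W(z)=\sqrt k\operatorname{sn}(2\mathbf Kz,k),\qquad L(t)=\frac{a\operatorname{sn}(2\mathbf Kt,k)}{2\mathbf K\sinh at},\qquad r_0=Q\sqrt k .$$
We use the following facts from [8], Sections 3 and 4.1.

The function $W$ is a Blaschke product in $S$, with simple zeros at the integers. On $\mathbb R$, the maximum $\sqrt k$ of $|W|$ is attained at the half-integers. If $\omega_x$ is the harmonic measure on $\partial S$ at $x\in\mathbb R$, then
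$$f(x)-\sum_jL(x-j)f(j)=W(x)\int f\,\overline W\,d\omega_x,\qquad f\in H^\infty(S).\tag{2.1}$$
The variance function $s(x)=\sum_jL^2(x-j)$ satisfies
$$s(x)=1-\big[1-s_0+k^2\operatorname{cn}^2(2\mathbf Kx,k)\big]\operatorname{sn}^2(2\mathbf Kx,k),\qquad s_0:=s(1/2).\tag{2.2}$$
Levit's level is $\sigma_0^2=r_0^2/(1-s_0)$. By [8], (5.11),
$$e^{-\pi\beta}\le\sqrt k\le2e^{-\pi\beta},\qquad\beta\ge1.\tag{2.3}$$

Introduce the normalized weights
$$\Lambda(x)=\Big(\frac{L(x-j)}{1-W^2(x)}\Big)_{j\in\mathbb Z}.$$
They sum to one, by (2.1) with $f=1$. Normalization increases the variance, but not beyond one.

**Lemma 2.1.** *For all $\beta>0$ and $x\in\mathbb R$, $\|\Lambda(x)\|\le1$. Moreover, $s_0<1$.*

*Proof.* By (2.2), $s-(1-W^2)^2$ is a constant multiple of $W^2$. So it suffices to show that $\|\Lambda(1/2)\|<1$. The sum $\sum_j\Lambda_j(1/2)e^{\mathrm i\xi(j-1/2)}$ equals one at $\xi=0$ and is proportional to
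$$\sum_{m\ge0}\frac{(-1)^m\cos((m+1/2)\xi)}{\sinh (a(m+1/2))}.$$
By [9], (22.11.4), it therefore equals $\operatorname{cd}(\tilde{\mathbf K}\xi/\pi,\tilde k)$, where $\tilde k$ is the modulus with nome $e^{-a}$. Since $|\operatorname{cd}|<1$ almost everywhere on $\mathbb R$, Parseval's identity applies. □

## 3. A-OPTIMAL INTERPOLANTS

### 3.1. Kernels of Weight Sequences

Fix $x\in\mathbb R$, and write $\rho=W(x)$, $\omega=\omega_x$, $\Lambda=\Lambda(x)$. The function $u(z)=\tanh(a(z-x)/2)$ maps $S$ conformally onto $\mathbb D$ and carries $\omega$ to the uniform distribution on the circle. For $l\in\ell_1(\mathbb Z)$, put
$$\Phi_l(z)=\sum_j\frac{l_j}{1-u(j)u(z)},\qquad z\in S .$$
Note that $\Phi_l(x)=\sum_jl_j$. Applying (2.1) to the Szegő kernel $w\mapsto(1-u(w)u(z))^{-1}$ gives
$$\Phi_\Lambda=\frac{1-\rho W}{1-\rho^2}.\tag{3.1}$$

Let $\mathcal E$ be the real linear span of $\Lambda$ and of the real sequences with $\sum_j|l_j|e^{a|j|}<\infty$. For $l\in\mathcal E$, the kernel $\Phi_l$ is bounded, and
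$$\langle l,f\rangle=\int f\,\overline{\Phi_l}\,d\omega,\qquad W\overline{\Phi_l}\in H^\infty_x.\tag{3.2}$$
Here $H^\infty_x$ consists of the boundary values of bounded analytic functions vanishing at $x$.

Indeed, for $l=\Lambda$ this follows from (2.1) and (3.1). For $l=\delta_j$, the first relation is the Cauchy formula, and the second holds because $W\overline{\Phi_l}=Wu/(u-u(j))$ and $W(j)=0$. The remaining sequences are covered by the bound
$$\|\Phi_{\delta_j}\|_\infty\le(1-|u(j)|)^{-1}\le e^{a|j-x|}.\tag{3.3}$$

### 3.2. Passing from the Strip to the Disk

The next lemma is the main tool. It turns the data into Taylor coefficients without increasing the norm of the function.

**Lemma 3.1.** *Let $n\ge1$, $0<r<1$, and $|\rho|\le r^n$. Suppose that $p(\tau)=\sum_{m<n}p_m\tau^m$, with $p_m\in\mathcal E$, satisfies:*

**(i)** *the entries of $p(\tau)$ sum to one for every $\tau$;*

**(ii)** *$p(r)=p(1/r)=\Lambda$;*

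**(iii)** *$\operatorname{Re}\Phi_{p(\tau)}\ge1/2$ on $S$ whenever $|\tau|=1$.*

*Then there is a linear operator $T:H^\infty(S)\to H^\infty(\mathbb D)$ of norm at most one such that $Tf(r)=f(x)$ and*
$$Tf(\tau)=\sum_{m<n}\langle\lambda_m,f\rangle\tau^m+O(\tau^n),\qquad\tau\to0,$$
*where $\lambda_0=p_0$ and*
$$\lambda_m=p_m-r^{-n}\big(L(x-j)\Phi_{p_{n-m}}(j)\big)_{j\in\mathbb Z},\qquad1\le m<n.\tag{3.4}$$

*Proof.* On $\partial S$ define
$$h_\tau=\sum_{m<n}\big(\tau^m\overline{\Phi_{p_m}}+\tau^{-m}\Phi_{p_m}\big)-1 .$$
By (i), $\Phi_{p_0}(x)=1$ and $\Phi_{p_m}(x)=0$ for $m\ge1$. Hence (3.2) gives
$$\int fh_\tau\,d\omega=\langle p(\tau),f\rangle,\qquad Wh_\tau\in H^\infty_x .$$
For $|\kappa|\le1$ put
$$T_\kappa f(\tau)=\int\frac{fh_\tau\,d\omega}{1-\kappa\tau^n\overline W}=\langle p(\tau),f\rangle+\kappa\int\frac{\tau^nh_\tau\,f\,\overline W}{1-\kappa\tau^n\overline W}\,d\omega .$$
Since $\tau^nh_\tau$ is a polynomial in $\tau$, this function is analytic in $\mathbb D$. If $|\kappa|<1$, it is analytic in a larger disk.

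Let $|\kappa|<1$, $|\tau|=1$, and $\zeta=\kappa\tau^n$. Then $h_\tau=2\operatorname{Re}\Phi_{p(\bar\tau)}-1\ge0$. We have $\int fh_\tau W^m\,d\omega=0$ for $m\ge1$. Adding these zero terms with coefficients $\bar\zeta^m$ yields
$$T_\kappa f(\tau)=\int f\,h_\tau\,\frac{1-|\zeta|^2}{|1-\zeta\overline W|^2}\,d\omega .$$
The density here is nonnegative. Its integral is $\int h_\tau\,d\omega=1$, because $h_\tau$ is real and so is orthogonal to all nonzero powers of $W$. By the maximum principle, $\|T_\kappa\|\le1$. By continuity, the same holds for $|\kappa|=1$.

Take $T=T_\kappa$ with $\kappa=\rho r^{-n}$. By (ii) and (3.1), $h_r=|1-\rho W|^2/(1-\rho^2)$. Thus
$$Tf(r)=\int f\,\frac{1-\rho W}{1-\rho^2}\,d\omega=f(x).$$
Finally, modulo $\tau^n$ the polynomial $\tau^nh_\tau$ equals $\sum_{1\le m<n}\tau^m\Phi_{p_{n-m}}$. Applying (2.1) to $f\Phi_{p_{n-m}}$, which vanishes at $x$, gives (3.4). □

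**Proposition 3.1.** *Let $x\in\mathbb R^d$. Suppose Lemma 3.1 applies at every coordinate $x_i$, with the same $n$ and $r$, and produces the sequences $\lambda^{(i)}_m$. Then the weights*
$$l=\sum_{|m|<n}\big(1-r^{2(n-|m|)}\big)\bigotimes_{i=1}^d\big(r^{m_i}\lambda^{(i)}_{m_i}\big),\qquad|m|=m_1+\dots+m_d,\tag{3.5}$$
*satisfy $b(l,x)\le Qr^n$.*

*Proof.* By the Cauchy estimates, a bounded analytic function of several variables is an $H^\infty$-valued analytic function of all but one of them. So the $d$ operators can be applied to $f\in F_\beta^d(Q)$ one variable at a time, and each commutes with differentiation in the other variables. The result is analytic and bounded by $Q$ in $\mathbb D^d$.

Let $F(\tau)=\sum_\nu F_\nu\tau^\nu$ be its restriction to the diagonal. Then $F(r)=f(x)$, and for $\nu<n$,
$$F_\nu=\sum_{|m|=\nu}\Big\langle\bigotimes_i\lambda^{(i)}_{m_i},f\Big\rangle .$$
Expanding the Poisson kernel, we get
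$$F(r)-\sum_{\nu<n}(r^\nu-r^{2n-\nu})F_\nu=\frac{r^n}{2\pi}\int_0^{2\pi}F(e^{\mathrm i\theta})e^{-\mathrm in\theta}\frac{1-r^2}{|1-re^{\mathrm i\theta}|^2}\,d\theta .$$
The right side is at most $Qr^n$ in modulus. □

### 3.3. An Optimal Interpolant in Closed Form

Put $M(x)=\max_i|W(x_i)|$ and
$$l^*_j(x)=\frac{1-M^2(x)}{\prod_{i=1}^d(1-W^2(x_i))}\prod_{i=1}^dL(x_i-j_i).\tag{3.6}$$

**Theorem 3.1.** *Let $d\ge1$ and $\beta>0$.*

**(a)** *For every $x\in\mathbb R^d$, $b(l^*(x),x)=QM(x)$. No method, linear or not, recovers $f(x)$ from noiseless data with a smaller maximal error. In particular, $l^*$ is A-optimal, with maximal error $r_0$.*

**(b)** *The interpolant $l^*$ is D-optimal, and its risk equals $\max(\sigma^2,\,r_0^2+s_0\sigma^2)$. It is R-optimal if and only if $\sigma\ge\sigma_0$.*

*Proof.* **(a)** The functions $\pm QW(z_i)$ vanish on $\mathbb Z^d$, which gives the lower bound. At a node there is nothing more to prove. Elsewhere, use Proposition 3.1 with $n=1$, $r=M(x)$, and $p\equiv\Lambda(x_i)$. Condition (iii) follows from (3.1), and (3.5) becomes (3.6).

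**(b)** Let $|W(x_i)|=M(x)$. By Lemma 2.1 and (2.2),
$$\|l^*(x)\|^2\le s(x_i)\le1-(1-s_0)t,\qquad t=M^2(x)/k\in[0,1].$$
The mean squared error at $x$ is thus at most $(1-t)\sigma^2+t(r_0^2+s_0\sigma^2)$. The two extreme values are attained at $0$ and at $(1/2,0,\dots,0)$. □

**Remark 3.1.** The factor in (3.6) cannot be dropped. Test any weights on $Q(W(z_i)+t)/(1+tW(z_i))$ for small real $t$. This shows that weights optimal at a non-node $x$ must sum to $1-M^2(x)$. At $(1/2,\dots,1/2)$, the plain tensor product has sum $(1-k)^d$, so it is not A-optimal for $d\ge2$. Its error there on the constant $Q$ tends to $Q$ as $d\to\infty$.

## 4. THE THRESHOLD OF R-OPTIMALITY

From now on $\beta\ge1$. The letters $c,C$ denote positive absolute constants that may change from line to line. All estimates are uniform in $x$.

### 4.1. Reduction to the Variance

**Lemma 4.1.** **(a)** *Suppose that for each $x$ there are weights $l^+(x)$ with $b(l^+(x),x)\le r_0$ and $\|l^+(x)\|^2\le V<1$. Then an A-optimal interpolant, continuous at the nodes and independent of $\sigma$, has risk at most $\max(\sigma^2,r_0^2+V\sigma^2)$. Hence $\sigma_*^2\le r_0^2/(1-V)$.*

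**(b)** *Let $x^0=(1/2,\dots,1/2)$ and $0\le v\le3/4$. Suppose that $b(l,x^0)\le2r_0$ implies $\|l\|^2\ge v$. Then $\mathcal R(\sigma)\ge\max(\sigma^2,r_0^2+v\sigma^2)$. Hence $\sigma_*^2\ge r_0^2/(1-v)$.*

*Proof.* **(a)** Put
$$\varepsilon=\tfrac23(1-\sqrt V),\qquad\theta=\min\Big(1,\frac{M(x)}{\varepsilon\sqrt k}\Big),\qquad\chi=1-\theta,$$
and take $l=\chi l^*+\theta l^+$. This is an interpolant whose weights are $\ell_2$-continuous at the nodes. Its bias is at most $r_0\theta(1+\varepsilon\chi)\le r_0$, and $\|l\|\le\chi+\theta\sqrt V$. Its mean squared error is therefore at most
$$\theta^2(r_0^2+V\sigma^2)+\chi^2\sigma^2+\chi\theta\big(3\varepsilon r_0^2+2\sqrt V\sigma^2\big)\le(\theta+\chi)^2\max(\sigma^2,r_0^2+V\sigma^2).$$

**(b)** The bias at $x^0$ is at least $r_0$. If it is at most $2r_0$, use the hypothesis. Otherwise the risk is at least $\max(\sigma^2,4r_0^2)\ge r_0^2+\frac34\sigma^2$. □

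### 4.2. A Polynomial Built from Frequency Bands

Return to a single coordinate $x\in\mathbb R$, and let $r=k^{1/(2n)}$. By (2.3), $r\ge e^{-\pi\beta/n}$. Proposition 3.1 will then give bias at most $r_0$.

Define the ideal high-pass weights
$$\Pi^\alpha_j=\frac1{2\pi}\int_{\alpha<|\xi|<\pi}e^{\mathrm i\xi(j-x)}\,d\xi .$$
The following lemma is proved in Section 5.1.

**Lemma 4.2.** *One has $\|\Lambda-\Pi^0\|\le C\beta^{-1/2}$. For $0<\alpha<\pi$ there is $E^\alpha\in\mathcal E$ with zero sum such that $\|E^\alpha-\Pi^\alpha\|\le C\beta^{-1/2}$ and, for every $0<\eta\le1/2$,*
$$|\Phi_{E^\alpha}(z)|\le C_\eta\exp\big(-(1-\eta)\alpha(2\beta-|\operatorname{Im}z|)\big),\qquad z\in S.\tag{4.1}$$

Given $\alpha>0$, let $E_0=\Lambda$, let $E_m=E^{m\alpha}$ if $0<m\alpha<\pi$, and let $E_m=0$ otherwise. The difference $\Delta_m=E_m-E_{m+1}$ is within $C\beta^{-1/2}$ of the ideal weights of the band $m\alpha<|\xi|<\min((m+1)\alpha,\pi)$. For an integer $\nu\ge1$, put
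$$P(\zeta)=\sum_{m\ge0}\Delta_m\zeta^m=\Lambda+\sum_{m\ge1}(\zeta^m-\zeta^{m-1})E_m,$$
$$U(\tau)=\Lambda+\big(1-(r\tau)^\nu\big)\big(P(\tau/r)-\Lambda\big).$$
The polynomial $U$ has degree less than $\nu+\pi/\alpha$ and satisfies conditions (i) and (ii) of Lemma 3.1. For $|\tau|\le1/r$, by (3.1),
$$|\Phi_{U(\tau)}(z)-1|\le\frac{\sqrt k}{1-\sqrt k}+4\sum_{m\ge1}\max(1,|\tau|/r)^m\,|\Phi_{E_m}(z)|.\tag{4.2}$$

### 4.3. The Limiting Case $\beta\to\infty$

**Theorem 4.1.** *Let $d\ge2$ be fixed. As $\beta\to\infty$,*
$$\frac{\sigma_*^2}{r_0^2}\to\frac{d!}{d!-1},\qquad\mathcal R(\sigma)=(1+o(1))\max\Big(\sigma^2,\ r_0^2+\frac{\sigma^2}{d!}\Big),$$
*uniformly in $Q>0$ and $\sigma\ge0$. Both relations are attained by A-optimal interpolants independent of $Q$ and $\sigma$.*

*Proof.* 1°. *Lower bound.* Let $b(l,x^0)\le2r_0$. The function $\cos(\xi\cdot(z-x^0))$ is bounded in $S^d$ by $e^{\beta|\xi|_1}$, where $|\xi|_1=\sum_i|\xi_i|$. By (2.3),
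$$\Big|\sum_jl_je^{\mathrm i\xi\cdot(j-x^0)}\Big|\ge1-4e^{-\beta(\pi-|\xi|_1)} .$$
The set $|\xi|_1<\pi$ has volume $(2\pi)^d/d!$. Parseval's identity gives $\|l\|^2\ge1/d!-o(1)$, and Lemma 4.1(b) applies.

2°. *Upper bound.* Fix $0<\eta<1/2$ and $n$ so large that $1+n/(1+2\eta)\le n$. Take $\alpha=(1+2\eta)\pi/n$, $\nu=1$, and $p=U$. Then $\deg p<n$, and $r\to0$ as $\beta\to\infty$.

Since $(1-\eta)(1+2\eta)>1$, inequality (4.1) shows that for $m\ge1$,
$$\sup_S|\Phi_{E_m}|=o(r^m),\qquad\sup_{\mathbb R}|\Phi_{E_m}|=o(r^{2m}).$$
By the first relation and (4.2), condition (iii) holds for large $\beta$. By the second, $\Phi_{p(\tau)}\to1$ uniformly on $\mathbb R$ for $|\tau|=1/r$. The Cauchy estimate then gives $\sup_{\mathbb R}|\Phi_{p_m}|=o(r^m)$ for $m\ge1$.

Recall that $\sum_jL^2(x-j)\le1$. So (3.4) implies that, in $\ell_2$,
$$r^m\lambda_m=r^mp_m+o(1)=\Delta_m+o(1).$$
Up to $o(1)$, the weights (3.5) are thus the ideal weights of a disjoint union of products of bands. This union lies in the set $|\xi|_1<(n+d)\alpha$. Therefore
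$$\|l\|^2\le\frac{\big((1+2\eta)(1+d/n)\big)^d}{d!}+o(1),\qquad b(l,x)\le r_0 .$$
Since $\eta$ can be arbitrarily small and $n$ arbitrarily large, Lemma 4.1(a) finishes the proof. □

### 4.4. Bounds Uniform in the Dimension

**Theorem 4.2.** *There are absolute constants $c,C>0$ such that, for all $d\ge2$ and $\beta\ge1$,*
$$\Big(\frac cN\Big)^d\le\frac{\sigma_*^2}{r_0^2}-1\le\Big(\frac CN\Big)^d,\qquad N=\beta\log\Big(1+\frac d\beta\Big).$$
*The upper bound is attained by an A-optimal interpolant independent of $Q$ and $\sigma$.*

Note that $\log(1+d)\le N\le d$. The idea is to spread the weights $p(0)$ over about $N$ nodes. Frequency bands spread them over $\min(d,\beta)$ nodes. The additional logarithm comes from the next lemma, proved in Section 5.2.

**Lemma 4.3.** *Let $C_0=2e^\pi$. For all sufficiently large integers $J$ and all $r\in[1-1/J,1)$, there are real polynomials $q_0,\dots,q_J$ of degree at most $2J^5$, with sum one, such that:*

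**(a)** *$q_i(r)=q_i(1/r)=0$ for $i\ge1$;*

**(b)** *if $|\tau|\le1$, then $\sum_i|q_i(\tau)|\le4$, and $\operatorname{Re}\sum_iq_i(\tau)\gamma_i\ge0$ for all complex numbers $\gamma_i$ satisfying*
$$\operatorname{Re}\gamma_i\ge0\quad(0\le i\le J),\qquad|\gamma_i-\gamma_{i-1}|\le C_0\operatorname{Re}\gamma_{i-1}\quad(1\le i\le J);\tag{4.3}$$

**(c)** *if $|\tau|\le1/2$, then $\sum_i|q_i(\tau)|(i+1)^{-1/2}\le C(\log J)^{-1/2}$.*

*Proof of Theorem 4.2.* 1°. *Lower bound.* Let $g(z)=\prod_ig_1(z_i-1/2)$, where
$$g_1(t)=\frac{\sin(t/d)}{t/d}\quad\text{if }d\le\beta,\qquad g_1(t)=\exp\Big(-\frac\beta d(\cosh at-1)\Big)\quad\text{if }d>\beta .$$
In both cases $|g_1|\le e^{\beta/d}$ on $S$; in the second, this is because $\operatorname{Re}\cosh at\ge0$ there. Comparison with an integral bounds $\sum_jg_1^2(j-1/2)$ by $Cd$ in the first case and by $C\beta(1+\log(d/\beta))$ in the second. Both bounds are at most $CN$.

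If $b(l,x^0)\le2r_0$, then
$$|1-\langle l,g\rangle|\le2\sqrt k\,e^\beta\le4e^{1-\pi}<1/2 .$$
The Cauchy–Schwarz inequality gives $\|l\|^2\ge(c/N)^d$. Take $c$ small and apply Lemma 4.1(b).

2°. *The polynomial $U$.* Let $n=d\ge8$. Put $\mu=\min(n,\beta)$, $\nu=\lfloor n/8\rfloor$, and $\alpha=C_1/\mu$, where $C_1\ge8\pi$ is an absolute constant. Then
$$\deg U\le n/4,\qquad r^{-2}\le e^{\alpha\beta/4},\qquad\alpha\beta\ge C_1 .$$
The first term in (4.2) is less than $1/8$. By (4.1) with $\eta=1/2$, the second is at most $C\sum_{m\ge1}e^{-mC_1/4}$. Fix $C_1$ so large that
$$|\Phi_{U(\tau)}(z)-1|\le1/4,\qquad|\tau|\le1/r,\quad z\in S.\tag{4.4}$$
Since $\|\Delta_m\|\le C\mu^{-1/2}$ and $2^{-\nu}\le C\mu^{-1/2}$, we also have
$$\|U(\tau)\|\le C\mu^{-1/2},\qquad|\tau|\le r/2.\tag{4.5}$$

We shall find a polynomial $p$ of degree at most $n/2$ that satisfies (i)–(iii) and
$$\max_{|\tau|\le r/2}\|p(\tau)\|\le CN^{-1/2},\qquad\sup_S|\Phi_{p_m}|\le C^nr^m.\tag{4.6}$$
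Let $C_2$ be a large absolute constant. If $n\le C_2\beta$, then $N\le C_2\mu$. In this case $p=U$ works, by (4.4), (4.5), and the Cauchy estimate on $|\tau|=1/r$.

3°. *The case $n>C_2\beta$.* Put $J=\lfloor(n/(8\beta))^{1/5}\rfloor$. Then $r\ge1-\pi\beta/n\ge1-1/J$, so Lemma 4.3 applies when $C_2$ is large.

Divide the integers to the right of $x$ into consecutive blocks of length $\lceil\beta\rceil$. Let $B_i$ be the uniform probability weights on the $i$th block, and put
$$U_i=\frac{B_1+\dots+B_i}{i},\qquad p(\tau)=q_0(\tau)U(\tau)+\sum_{i=1}^Jq_i(\tau)U_i .$$
Conditions (i) and (ii) hold, and $\deg p\le n/2$.

To check (iii), fix $z\in S$ and $|\tau|=1$. The function
$$g(w)=\frac{1+u(w)u(z)}{1-u(w)u(z)}$$
has positive real part in $S$, and $g(x)=1$. Moreover,
$$2\Phi_{p(\tau)}(z)-1=\sum_iq_i(\tau)\gamma_i,\qquad\gamma_0=\langle U(\tau),g\rangle,\quad\gamma_i=\langle U_i,g\rangle\ \ (i\ge1).$$
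For real $w,w'$ with $|w-w'|\le2\beta$, the Schwarz–Pick lemma gives
$$|g(w')-g(w)|\le(e^\pi-1)\operatorname{Re}g(w).$$
Hence $|\gamma_1-1|\le e^\pi-1$, while $|\gamma_0-1|\le1/2$ by (4.4). This proves (4.3) for the first step. For the later steps, use
$$U_{i+1}-U_i=\frac1{i(i+1)}\sum_{m=1}^im(B_{m+1}-B_m)$$
and $|\langle B_{m+1}-B_m,g\rangle|\le(e^\pi-1)\operatorname{Re}\langle B_m,g\rangle$. Thus (iii) follows from Lemma 4.3(b).

Since $\|U_i\|^2\le1/(i\beta)$, Lemma 4.3(c) and (4.5) give, for $|\tau|\le r/2$,
$$\|p(\tau)\|\le C(\beta\log J)^{-1/2}\le CN^{-1/2}.$$
By (3.3), (4.4), and Lemma 4.3(b), $|\Phi_{p(\tau)}|\le Ce^{\pi J}$ for $|\tau|=1$. Also $r^{-m}\le e^{\pi\beta}\le e^{\pi n}$ for $m<n$. So (4.6) holds in this case too.

4°. *The variance.* By (4.6), $\|r^mp_m\|\le C2^mN^{-1/2}$. The second term in (3.4) vanishes unless $m\ge n/2$. After multiplication by $r^m$, its norm is at most $C^n$, again by (4.6). As $N\le n$, it follows that
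$$\|r^m\lambda_m\|\le C^{m+1}N^{-1/2},\qquad0\le m<n .$$
The sum (3.5) has at most $4^d$ terms, each with $|m|<d$. Consequently,
$$b(l,x)\le r_0,\qquad\|l\|^2\le(C/N)^d.\tag{4.7}$$
Since $N\ge\log(1+d)$, the last bound is at most $1/2$ when $d$ exceeds an absolute constant $d_0$. Lemma 4.1(a) proves the theorem for such $d$.

For $2\le d\le d_0$ we have $N\le d_0$, so it suffices to bound $\sigma_*/r_0$ uniformly in $\beta\ge1$. Theorem 4.1 does this for large $\beta$. Theorem 3.1 does it on bounded intervals, because $s_0<1$ depends continuously on $\beta$. □

**Remark 4.1.** The proof also gives a sampling inequality. For $\beta\ge1$, $d\ge1$, and $f\in F^d_\beta(Q)$,
$$\sup_{\mathbb R^d}|f|\le Q\sqrt k+\Big(\frac CN\Big)^{d/2}\Big(\sum_{j\in\mathbb Z^d}f^2(j)\Big)^{1/2}.$$
For $d\ge8$ this follows from (4.7), and for $d<8$ from Theorem 3.1. The first term cannot be reduced, as $f=QW(z_1)$ shows.

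## 5. APPENDIX

### 5.1. Proof of Lemma 4.2

The defining integral of the elliptic sine gives $\operatorname{sn}(2\mathbf Kt,k)=(1+O(k^2))\sin\pi t$ uniformly on $\mathbb R$, and $2\mathbf K=\pi(1+O(k^2))$. Thus, with $t=x-j$,
$$\Lambda_j=(1+O(k))\,\Pi^0_j\,\frac{at}{\sinh at}.$$
For every $\alpha$ we have $|\Pi^\alpha_j|\le\min(1,1/|t|)$. Multiplying $\Pi^\alpha$ termwise by $1+O(\min(1,a|t|))$ therefore changes it by $O(\sqrt a)$ in $\ell_2$. This proves the first assertion.

Let $G(w)=e^{-a^2(w-x)^2}$ and $\tilde E_j=G(j)\Pi^\alpha_j$. By the same observation, $\|\tilde E-\Pi^\alpha\|\le C\beta^{-1/2}$. Fix $z\in S$ and consider
$$\Psi(w)=\frac{G(w)}{1-u(w)u(z)}=G(w)\Big(\cosh^2\frac{a(w-x)}2+\frac{\sinh a(w-x)}2\tanh\frac{a(z-w)}2\Big).$$
Put $\beta'=(1-\eta)(2\beta-|\operatorname{Im}z|)\ge\beta/2$. If $|\operatorname{Im}w|\le\beta'$, then $|\operatorname{Im}(z-w)|\le(2-\eta)\beta$, and the hyperbolic tangent is bounded by $C_\eta$. Hence $\Psi$ is analytic in this strip, with Gaussian decay and with $L_1$ norm at most $C_\eta\beta$ on each horizontal line.

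Shifting the contour in the Poisson summation formula gives
$$\Big|\sum_j\Psi(j)e^{\mathrm i\xi j}\Big|\le C_\eta\beta e^{-\beta'|\xi|},\qquad|\xi|\le\pi .$$
Integration over $\alpha<|\xi|<\pi$ proves (4.1) for $\tilde E$.

Finally, let $\Gamma_j=G(j)/\sum_iG(i)$. Then $\|\Gamma\|\le C\beta^{-1/2}$ and, by (3.3), $\|\Phi_\Gamma\|_\infty\le C$. The sequence $E^\alpha=\tilde E-\Phi_{\tilde E}(x)\Gamma$ has zero sum. It retains both estimates, by (4.1) for $\tilde E$ at $z=x$. □

### 5.2. Proof of Lemma 4.3

1°. *Rational functions.* Put $D=2(1+C_0)$, $\varepsilon=1/(4C_0)$, and
$$\Omega=\{|y|<\varepsilon\}\cup\{|\arg y|<\varepsilon\}.$$
Let $\psi_0=1$, $\psi_{J+1}=0$, and $\psi_i(y)=y/(y+D^i)$ for $1\le i\le J$. The functions $\varphi_i=\psi_i-\psi_{i+1}$, $0\le i\le J$, sum to one and are nonnegative for $y\ge0$.

For $y\in\Omega$ and $t=|y|$, we have $|y+D^i|\ge(t+D^i)/2$. Hence
$$|\varphi_i(y)|\le4\varphi_i(t).\tag{5.1}$$
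We claim that, under (4.3), the sum
$$\Sigma(y)=\sum_i\varphi_i(y)\gamma_i=\gamma_0+\sum_{i=1}^J\psi_i(y)(\gamma_i-\gamma_{i-1})$$
has nonnegative real part in $\Omega$.

If $|y|<\varepsilon$, then $|\psi_i(y)|\le2\varepsilon D^{-i}$, while $|\gamma_i-\gamma_{i-1}|\le(D/2)^i\operatorname{Re}\gamma_0$. So $|\Sigma(y)-\gamma_0|\le2\varepsilon\operatorname{Re}\gamma_0$.

If $|\arg y|<\varepsilon$, then
$$|\psi_i(y)-\psi_i(t)|\le\frac{2\varepsilon tD^i}{(t+D^i)^2}\le4\varepsilon\varphi_{i-1}(t).$$
So $|\Sigma(y)-\Sigma(t)|\le4\varepsilon C_0\operatorname{Re}\Sigma(t)=\operatorname{Re}\Sigma(t)$. This proves the claim.

2°. *Fejér means.* Let $\delta=\varepsilon/8$ and $y(w)=\delta((1-w)^{-\delta}-1)$. This function maps $\mathbb D$ into $\Omega$. Indeed, if $|1-w|^{-\delta}\le3$, then $|y|\le4\delta$; otherwise $|\arg y|\le\pi\delta$.

Let $f_i$ be the Fejér mean of order $J^3$ of the Taylor series of $\varphi_i(y(w))$. The $f_i$ are real polynomials with sum one, and $f_i(0)=0$ for $i\ge1$. Being averages over rotations, they inherit both inequalities in (b). By (5.1), each vector of Taylor coefficients has $\ell_1$ norm at most 4. Thus
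$$\sum_i|f_i(w)-\varphi_i(y(w))|\le4J^{-3}(1-|w|)^{-2}.\tag{5.2}$$

3°. *Placing the zeros.* With $\varrho=1-1/J$, put
$$w(\tau)=\frac{\varrho\,(r-\tau)(1-r\tau)}{(1+\varrho^{J^2})^2}\left(\frac{1-(\varrho\tau)^{J^2}}{1-\varrho\tau}\right)^2 .$$
This real polynomial has degree $2J^2$ and vanishes at $r$ and $1/r$. On the unit circle, $\varrho|1-r\tau|^2\le|1-\varrho\tau|^2$, because $r\ge\varrho$. So $|w|\le1$ there. The polynomials $q_i=f_i\circ w$ therefore have the required degree and satisfy (a) and (b).

We have $1/J\le1-w(0)\le C/J$. For $|\tau|\le1/2$, the Schwarz–Pick lemma gives
$$1-|w(\tau)|\ge c/J,\qquad|1-w(\tau)|\le C/J .$$
The error (5.2) is then at most $C/J$, and $t=|y(w(\tau))|\ge J^{\delta/2}$ for large $J$. With $i_0=\lfloor\delta\log J/(4\log D)\rfloor$,
$$\sum_{i<i_0}\varphi_i(t)=\frac{D^{i_0}}{t+D^{i_0}}\le J^{-\delta/4}.$$
By (5.1), the sum in (c) is at most $C/J+4J^{-\delta/4}+4(i_0+1)^{-1/2}$, which proves (c). □
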